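\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\begin{document}
\title{A Sharp Sample Size Threshold for Projected Gradient Descent in Robust Graph Learning with General Smooth Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the convergence theory for the moment-uncertain graph learning model of Wang, Pun, and So can be improved. The model learns a graph on $m$ nodes from $n$ signals drawn from a density. Projected gradient descent (PGD) is known to converge on it almost surely, provided that the regularizer has a Lipschitz gradient and the objective has the Kurdyka--\L{}ojasiewicz (K\L) property. We show that the K\L{} assumption can be dropped for all such regularizers if and only if $n\ge m-2$. Our main result is the lower bound. For $n\le m-3$, every signal density, and every $\delta>0$, we construct a non-convex regularizer for which, with probability at least $1-\delta$, PGD fails to converge and needs $\epsilon^{-2+o(1)}$ iterations to become $\epsilon$-stationary. This holds for all initial points outside an arbitrarily small ball and all non-summable step sizes up to the inverse Lipschitz constant. The exponent $2$ is optimal, and non-convergence also occurs with a $C^\infty$ regularizer. Conversely, if $n\ge m-2$, or if the regularizer is convex and the covariance radius is positive, then PGD with such step sizes, bounded away from zero, converges linearly almost surely.
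\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A standard way to infer a graph from data on its nodes is to seek a Laplacian on which the observed signals are smooth~\cite{dong,kalofolias}. To guard against overfitting, Wang, Pun, and So~\cite{wps} minimize the worst expected smoothness over all distributions whose first two moments are near the empirical ones. Their \emph{Moment-Uncertain Graph Learning} (MUGL) model is non-convex, and its objective can be non-smooth. They observe that the randomness of the data removes the second difficulty: if the signals have a density, then the objective is smooth almost surely. They deduce that projected gradient descent (PGD) converges almost surely to a stationary point~\cite[Theorems 4 and 5]{wps}. The regularizer need not be convex, but the objective is assumed to have the Kurdyka--\L{}ojasiewicz (K\L) property~\cite{abs}, and no rate is given.

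It is natural to ask whether randomness can remove that assumption too. The signals enter the objective essentially through a linear term, and a generic linear term makes stationary points non-degenerate~\cite{sr,dil}. However, $n$ signals produce a sample covariance of rank at most $n$, so the linear term need not be generic. Small samples are the regime that motivates robust learning. For instance, the temperature experiment in~\cite{wps} has $m=89$ nodes and $n=12$ signals. This leads to two questions:
\begin{itemize}
\item For which sample sizes does the almost sure convergence of PGD hold without the K\L{} assumption?
\item For which sample sizes do random signals improve on the $O(\epsilon^{-2})$ iteration bound that holds for every objective with a Lipschitz gradient?
\end{itemize}

\subsection{Our Contributions}
For the class of regularizers with Lipschitz gradient, we show that both questions have the same threshold, $n=m-2$.

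\subsubsection{Lower Bound}
Let $n\le m-3$, and fix any signal density. We construct one regularizer for which, with probability as close to one as desired, PGD does not converge and needs $\epsilon^{-2+o(1)}$ iterations. The regularizer is chosen before the sample. It works for every accuracy, every initial point outside a small ball, and all non-summable step sizes up to the inverse Lipschitz constant.

Smooth functions with non-convergent gradient trajectories are classical~\cite{curry,ama}. Slow examples for steepest descent, with exponent arbitrarily close to $2$, appear in~\cite{cgt,gst}, but their iterates escape to infinity. Worst-case lower bounds for general algorithms are known in high dimension~\cite{cdhs} and in fixed dimension~\cite{vavasis,bm,hz}. A recent preprint attains the exponent $2$ in every fixed dimension at least six~\cite{fixeddim}. In all these works, the adversary chooses the entire objective. Here the adversary chooses only the regularizer, and the hard instance must survive the addition of a random data term at every accuracy. To our knowledge, no such lower bound was known.

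\subsubsection{Matching Guarantee}
If $n\ge m-2$, then PGD with step sizes bounded away from zero converges linearly almost surely. The same holds for every $n$ when the regularizer is convex and the covariance radius is positive. With the line search of~\cite{wps}, this covers both MUGL models tested there. This part adapts known tools, namely Sard-type arguments~\cite{sr,dil}, the normal map~\cite{robinson}, and error bounds~\cite{lt}. Its role is to show that the lower bound is sharp.

\subsubsection{Techniques}
When $n\le m-3$, the gradients of all generic data terms lie on one manifold of codimension at least two. We place a copy of a slow valley in the normal spaces of this manifold, so that a typical sample merely selects which copy PGD enters. The valley follows a bounded planar curve and tolerates relative errors in the gradient. It uses Whitney's idea of letting a function vary along a fractal arc~\cite{whitney35}. Defining a function on a tube and then applying Whitney's extension theorem is a device also used in~\cite{du}.

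\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, and $\mathrm D f$ for the derivative of a map $f$. \emph{Smooth} means $C^\infty$ from now on, and $C^{1,1}$ denotes the functions with Lipschitz gradient. Let $\bar m=\binom m2$, let $E=\{u\in\R^{\bar m}:\mathbf 1^\top u=0\}$, and let $P$ be the orthogonal projector onto $E$. Put $N=\dim E$ and $J=I_m-\mathbf 1\mathbf 1^\top/m$. Let $\mathbb S_0$ be the space of symmetric $m\times m$ matrices $S$ with $S\mathbf 1=0$. We fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The constant $C$ may change from line to line.

\subsection{Paper Organization}
Section~\ref{sec:main} states the results and explains the threshold. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} proves the matching guarantee. Section~\ref{sec:concl} concludes. The valley is constructed in the Appendix.

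\section{The Sample Size Threshold}\label{sec:main}
\subsection{Problem Formulation}
Fix $m\ge3$, a scale $s>0$, and radii $\rho_1,\rho_2\ge0$ for the mean and the covariance. Let $\Delta_s=\{w\in\R^{\bar m}:w\ge0,\ \mathbf 1^\top w=s\}$, let $\F(w)$ be the Laplacian with edge weights $w$, and put $\mathcal L_s=\F(\Delta_s)$. The adjoint of $\F$ is given by $[\F^*(S)]_{ij}=S_{ii}-2S_{ij}+S_{jj}$.

\begin{assumption}\label{asp}
The columns of $X\in\R^{m\times n}$ are independent samples from a distribution $\bbP^*$ that has a Lebesgue density.
\end{assumption}

Let $\hmu$ and $\hS$ be the empirical mean and covariance. The MUGL model with regularizer $h$ amounts to minimizing $g=D_X+H$ over $\Delta_s$~\cite[Section III-A]{wps}, where
\begin{align*}
D_X(w)&=\tfrac1n\tr(X^\top\F(w)X)+2\rho_1\sqrt{\hmu^\top\F(w)\hmu},\\
H(w)&=\rho_2\|\F(w)\|_F+h(\F(w)).
\end{align*}
Let $\mathcal X$ be the set of $X$ such that $\hmu$ has distinct entries and $JX$ has rank $\min\{n,m-1\}$. It is open and has probability one. The function $(X,w)\mapsto D_X(w)$ is smooth near $\mathcal X\times\Delta_s$.

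Call $h$ \emph{admissible} if it is continuously differentiable and $\nabla h$ is Lipschitz on $\mathcal L_s$. This is the class in~\cite[Theorem 4]{wps}. For such $h$ and $X\in\mathcal X$, let $\ell_g$ be any Lipschitz constant of $\nabla g$ on $\Delta_s$. The PGD iteration is
\begin{equation}\label{eq:pgd}
w^{k+1}=\Pi(w^k-\eta_k\nabla g(w^k)),\qquad 0<\eta_k\le1/\ell_g,
\end{equation}
where $\Pi$ is the projection onto $\Delta_s$. We measure its cost by
\[
T(\epsilon)=\inf\{k:\|w^{k+1}-w^k\|/\eta_k\le\epsilon\}.
\]
Each step decreases $g$ by at least $\|w^{k+1}-w^k\|^2/(2\eta_k)$. Hence $T(\epsilon)=O(\epsilon^{-2})$ whenever $\inf_k\eta_k>0$.

The line search variant LS-PGD of~\cite{wps} takes $\beta_1,\beta_2\in(0,1)$ and $\eta_k\in[\eta_{\min},\eta_{\max}]\subset(0,\infty)$. It computes
\begin{equation}\label{eq:ls}
\begin{split}
d^k&=\Pi(w^k-\eta_k\nabla g(w^k))-w^k,\\
\Gamma_k&=\nabla g(w^k)^\top d^k+\|d^k\|^2/(2\eta_k).
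\end{split}
\end{equation}
It then sets $w^{k+1}=w^k+td^k$ for the largest $t\in\{1,\beta_2,\beta_2^2,\dots\}$ with $g(w^k+td^k)\le g(w^k)+\beta_1t\Gamma_k$.

\subsection{Main Results}
\begin{theorem}[Failure of PGD below the threshold]\label{thm:lower}
Suppose that Assumption~\ref{asp} holds and $1\le n\le m-3$. Let $\delta\in(0,1)$, and let $\bar w$ be a vertex of $\Delta_s$. There are an admissible regularizer $h$ and a set $\mathcal K\subset\mathcal X$ with $\Pr(X\in\mathcal K)\ge1-\delta$ that have the following property. For all $X\in\mathcal K$, all $w^0\in\Delta_s$ with $\|w^0-\bar w\|\ge\delta s$, and all step sizes in~\eqref{eq:pgd} with $\sum_k\eta_k=\infty$:
\begin{enumerate}
\item[(a)] The sequence $\{w^k\}$ has uncountably many accumulation points.
\item[(b)] $T(\epsilon)\ge\epsilon^{-2+o(1)}$ as $\epsilon\to0$, uniformly in $X$, $w^0$, and the step sizes.
\end{enumerate}
If only (a) is required, then $h$ can be taken to be $C^\infty$.
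\end{theorem}

\begin{theorem}[Linear convergence without the K\L{} assumption]\label{thm:upper}
Suppose that Assumption~\ref{asp} holds and that either
\begin{enumerate}
\item[(i)] $n\ge m-2$, or
\item[(ii)] $h$ is convex and $\rho_2>0$.
\end{enumerate}
If $h$ is admissible, then almost surely every sequence~\eqref{eq:pgd} with $w^0\in\Delta_s$ and $\inf_k\eta_k>0$ converges R-linearly to a stationary point. In particular, $T(\epsilon)=O(\log(1/\epsilon))$.

If $h$ is lower semicontinuous and has a locally Lipschitz gradient on an open domain, then almost surely LS-PGD converges R-linearly to a stationary point from every $w^0\in\Delta_s$ with $g(w^0)<\infty$. In both cases, the constants may depend on the sample and on the run.
\end{theorem}

Several features of these statements cannot be improved. The exponent in Theorem~\ref{thm:lower}(b) matches the $O(\epsilon^{-2})$ bound. Some initial points must be excluded, because stationary points exist. When $\rho_2>0$, Theorem~\ref{thm:upper} forces the hard regularizer to be non-convex.

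The probability $1-\delta$ cannot be raised to one when the density is positive everywhere. Indeed, take $X_0\in\mathcal X$ such that $c=\F^*(X_0X_0^\top)/n$ has a unique smallest entry. For large $\lambda$ and $X$ near $\lambda X_0$, the gradient $\lambda^{-2}\nabla g$ is uniformly close to $c$. The corresponding vertex is then the only stationary point, and PGD with a constant step size converges to it.

Finally, ``almost surely'' is needed in Theorem~\ref{thm:upper}, even for $h=0$. Take $m=s=3$, the two signals $(1,\pm2,-1)$, $\rho_1=2/\sqrt6$, and $\rho_2=1/\sqrt{18}$. By symmetry, PGD preserves the line $w=\mathbf 1+t(-1,2,-1)$, on which
\[
g=14-2t+4\sqrt{1+t}+\sqrt{1+t^2}=19+\tfrac14t^3+O(t^4).
\]
From a small $t_0>0$, a constant step size gives $t_k=\Theta(1/k)$.

\subsection{Geometry of the Data Term}
The threshold comes from the following dichotomy.

\begin{proposition}\label{prop:geom}
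Let $X\in\mathcal X$ and $w\in\Delta_s$.
\begin{enumerate}
\item[(a)] If $n\ge m-2$, then the derivative of $X\mapsto P\nabla D_X(w)$ is onto $E$.
\item[(b)] If $n\le m-3$, then $-P\nabla D_X(w)$ belongs to
\[
\V=\{-P\F^*(S):S\in\mathbb S_0,\ S\succeq0,\ \operatorname{rank}S=n\}.
\]
This is a smooth embedded submanifold of $E$ of codimension $q=\binom{m-n}2-1\ge2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The map $\F^*$ is a bijection from $\mathbb S_0$ to $\R^{\bar m}$ with $\F^*(J)=2\cdot\mathbf 1$. Hence $P\F^*$ maps $\mathbb S_0$ onto $E$ with kernel $\R J$. Put $t=\hmu^\top\F(w)\hmu>0$ and $\theta=1+\rho_1/\sqrt t$. Then
\[
\nabla D_X(w)=\F^*(\hS+\theta\hmu\hmu^\top)=\tfrac1n\F^*(JYY^\top J),
\]
where $Y=X(I_n+(\sqrt\theta-1)\mathbf 1\mathbf 1^\top/n)$. The matrices $JY$ and $JX$ have the same rank. The map $X\mapsto Y$ keeps the centered data and rescales $\hmu$ so that $t$ becomes $t+\rho_1\sqrt t$. It is therefore a local diffeomorphism.

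The range of the derivative of $Y\mapsto JYY^\top J$ consists of the matrices in $\mathbb S_0$ whose quadratic form vanishes on $\mathcal N=\{x\perp\mathbf 1:Y^\top x=0\}$. If $n\ge m-2$, then $\dim\mathcal N\le1$, so this range and $J$ span $\mathbb S_0$. This proves (a).

If $n\le m-3$, then $\dim\mathcal N=m-1-n$. The positive semidefinite matrices of rank $n$ in $\mathbb S_0$ form a manifold whose tangent spaces are the ranges just described. These have codimension $\binom{m-n}2$ and do not contain $J$, so $P\F^*$ is an immersion on this manifold. Moreover, $S$ is recovered continuously from $S+cJ$, because $c$ is the smallest eigenvalue of $S+cJ$ on $\mathbf 1^\perp$. Thus the immersion is an embedding, which proves (b).
\end{proof}

The codimension jumps from $0$ to $2$, as in the non-crossing rule of von Neumann and Wigner~\cite{vnw}. To reach the threshold, we must therefore build a hard instance that needs only two dimensions.

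\section{Constructing the Hard Regularizer}\label{sec:lower}
\subsection{A Valley that Tolerates Errors}
Let $\mathcal Q=\{z\in\R^q:|z_1|\le1,\ \|(z_2,\dots,z_q)\|\le1\}$. In the next result, $\T$ is the valley, $\mathcal Q$ is its entrance, and $\omega$ is its slope.

\begin{proposition}\label{prop:valley}
For every $q\ge2$, there are $\phi\in C^{1,1}(\R^q)$, a bounded set $\T\supset\mathcal Q$, a function $\omega:\T\to(0,1]$, and $\kappa\in(0,\frac14)$ such that:
\begin{enumerate}
\item[(a)] $\psi=\phi-\frac12\|\cdot\|^2$ has compact support and vanishes on $\{z_1\le-1\}$.
\item[(b)] $\omega=1$ on $\mathcal Q$, and $\frac34\omega\le\|\nabla\phi\|\le2\omega$ on $\T$.
\item[(c)] If $z\in\T$, $\tau\in(0,1]$, and $\|e\|\le\kappa\omega(z)$, then $z^+=z-\tau(\nabla\phi(z)+e)$ lies in $\T$ and $\omega(z^+)\ge(1-\tau/2)\omega(z)$.
\item[(d)] Every sequence that starts in $\mathcal Q$ and takes such steps, with $\sum_k\tau_k=\infty$, has uncountably many accumulation points.
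\item[(e)] Uniformly over these sequences, the first $k$ with $\omega(z^k)\le\epsilon$ is at least $\epsilon^{-2+o(1)}$.
\end{enumerate}
If (e) is not required, then $\phi$ can be taken to be $C^\infty$.
\end{proposition}
\noindent We defer the proof to the Appendix.

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $\V$ and $q$ from Proposition~\ref{prop:geom}, and take $\phi,\psi,\T,\omega,\kappa$ from Proposition~\ref{prop:valley}. Steps 1--3 define the regularizer, and Steps 4--6 follow the iterates.

\smallskip\noindent\textit{Step 1: A center and a direction.}
Choose $w_c$ in the relative interior $\operatorname{ri}\Delta_s$ with $\|w_c-\bar w\|=\delta s/4$. Let $d_0$ be the unit vector along $w_c-\bar w$. We claim that all unit vectors $d\in E$ near $d_0$ satisfy
\begin{align}
&d^\top(w-w_c)>0\quad\text{if }w\in\Delta_s,\ \|w-\bar w\|\ge\delta s,\label{eq:G1}\\
&w_c+\tfrac12dd^\top(w-w_c)\in\operatorname{ri}\Delta_s\quad\text{if }w\in\Delta_s.\label{eq:G2}
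\end{align}
By compactness, it suffices to consider $d=d_0$. The edges of $\Delta_s$ at $\bar w$ meet at angle $\pi/3$, so $d_0^\top(w-\bar w)\ge\frac12\|w-\bar w\|$ on $\Delta_s$. This gives~\eqref{eq:G1}. The point in~\eqref{eq:G2} equals $\bar w+td_0$ with $0<t\le s/8+s/\sqrt2<s$, so all its coordinates are positive.

Put $v_X=-P\nabla D_X(w_c)\in\V$. Call $d$ \emph{good} for $v\in\V$ if $d$ is not tangent to $\V$ at $v$ and the ray $\{v+td:t>0\}$ misses $\V$. The directions whose ray meets $\V$ form a smooth image of $\V\setminus\{v\}$. Since $\dim\V\le N-2$ and the unit sphere has dimension $N-1$, almost every $d$ is good for a given $v$. The pairs $(v,d)$ that are not good form a $\sigma$-compact set. By Fubini's theorem, we can therefore fix $d$ that satisfies \eqref{eq:G1}--\eqref{eq:G2} and is almost surely good for $v_X$. We write $u_\parallel=d^\top u$ and $u_\perp=u-u_\parallel d$.

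\smallskip\noindent\textit{Step 2: Normal coordinates.}
Near each point of $\V$ for which $d$ is good, there is a smooth matrix function $Q(v)$ whose $q$ rows are an orthonormal basis of the normal space of $\V$ in $E$. We can choose it so that
\[
Q(v)d=-\alpha(v)e_1,\qquad\alpha(v)\in(0,1],
\]
where $e_1=(1,0,\dots,0)$. Partition these points into countably many Borel sets, each inside the domain of one such $Q$. By inner regularity, there are compact subsets of finitely many of them whose union $\mathcal C$ satisfies $\Pr(v_X\in\mathcal C)>1-\delta$. These subsets are disjoint, so we obtain a single smooth $Q$ near $\mathcal C$. Let $\mathcal K$ be a compact subset of $\{X\in\mathcal X:v_X\in\mathcal C\}$ of probability at least $1-\delta$.

By the tubular neighborhood theorem, there are an open neighborhood $\mathcal O$ of $\mathcal C$ in $\V$, with compact closure in $\V$, and $r_0>0$ such that
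\[
(v,\zeta)\mapsto v+Q(v)^\top\zeta
\]
is a diffeomorphism from $\mathcal O\times\{\|\zeta\|<r_0\}$ onto an open set $\mathcal U\subset E$. Denote its inverse by $(p,\pi)$. We have $\|\pi(u)\|=\|u-p(u)\|$, and $u-p(u)$ is orthogonal to the range of $\mathrm Dp(u)$. Differentiating the squared norms gives
\begin{equation}\label{eq:normal}
\mathrm D\pi(u)^\top\pi(u)=u-p(u).
\end{equation}
Let $\chi_{\mathcal O}$ be a smooth function with compact support in $\mathcal O$ that equals $1$ near $\mathcal C$.

\smallskip\noindent\textit{Step 3: The regularizer.}
Put
\[
\alpha_0=\min_{\mathcal C}\alpha,\qquad A=5/\alpha_0,\qquad\vartheta=\frac{\kappa}{5(A+2)}\le\frac{\alpha_0}8 .
\]
We choose further constants in the following order.
\begin{enumerate}
\item Choose $\varrho\in(0,1]$ so that, for every $v\in\mathcal C$, the ball $B(v,3\varrho)$ lies in $\mathcal U$ and meets $\V$ only in $\mathcal O$. We also require that on this ball $\chi_{\mathcal O}\circ p=1$ and
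\begin{equation}\label{eq:flat}
\begin{split}
\|\mathrm D\pi-Q(v)\|&\le\vartheta,\\
\|\mathrm Dp-(I-Q(v)^\top Q(v))\|&\le\vartheta.
\end{split}
\end{equation}
This is possible because both differences vanish at $v$.
\item Let $R$ bound $\|v\|$ on $\mathcal O$ and $\|P\nabla D_X(w)\|$ on $\mathcal K\times\Delta_s$.
\item By goodness and compactness, choose $c_0\in(0,\vartheta]$ so that
\begin{equation}\label{eq:miss}
\dist(v+td',\mathcal O)\ge c_0
\end{equation}
for all $v\in\mathcal C$, $t\ge\varrho$, and unit $d'\in E$ with $\|d'-d\|\le c_0$.
\item Choose $K\ge2R+2$ so that the unit vector along $u-v$ is within $c_0$ of $d$ whenever $u_\parallel\ge K-R$, $\|u_\perp\|\le R+3$, and $v\in\mathcal C$. Put $R_1=2K+2R+3$.
\item Choose $r\in(0,\frac14]$ with $r^2<c_0/2$ and $r(A+2+\sup_{\T}\|z\|)\le\varrho$, and with $r\|z\|<\min\{r_0,c_0/2\}$ on the support of $\psi$.
\end{enumerate}
Let $Z$ satisfy $Z(0)=Z'(0)=0$ and $Z''(t)=\chi(t-R-3)$. Define on $E$
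\begin{align*}
\Upsilon(u)&=r^2\chi_{\mathcal O}(p(u))\,\psi(\pi(u)/r),\\
\Psi(u)&=\tfrac12\|u\|^2+Z(\|u_\perp\|)+\Upsilon(u),
\end{align*}
with $\Upsilon=0$ outside $\mathcal U$. The support of $\Upsilon$ is a compact subset of $\mathcal U$ within distance $c_0/2$ of $\mathcal O$. Thus $\Psi$ is $C^{1,1}$, and it is $C^\infty$ if $\phi$ is. For a large constant $M$, set
\[
h(L)=M^{-1}\Psi\big(MP(w(L)-w_c)\big)-\rho_2\mathsf N(L).
\]
Here $w(L)$ lists the negated entries of $L$ below the diagonal, and $\mathsf N$ is a smooth function equal to $\|\cdot\|_F$ near $\mathcal L_s$. This regularizer is admissible and as smooth as $\Psi$.

Fix $X\in\mathcal K$ and change variables to
\begin{align*}
u&=M(w-w_c),&\tau_k&=M\eta_k,\\
v(u)&=-P\nabla D_X(w_c+u/M),&\Omega&=M(\Delta_s-w_c).
\end{align*}
Then $v(u)\in\V$ and $\|v(u)\|\le R$ on $\Omega$. A PGD step is the projection onto $\Omega$ of
\begin{equation}\label{eq:ustep}
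u^+=u-\tau\big(\nabla\Psi(u)-v(u)\big).
\end{equation}
Take $M$ so large that the following hold for all $X\in\mathcal K$ and all allowed $w^0$:
\begin{itemize}
\item[(M1)] $B(0,R_1)\subset\Omega$. On this ball, $v$ is $\vartheta$-Lipschitz and $\|v(u)-v_X\|\le r^2$.
\item[(M2)] $B(\frac12u_\parallel d,R+2)\subset\Omega$ for all $u\in\Omega$.
\item[(M3)] $u^0_\parallel>2K$ and $4K^2\|u^0\|\le(u^0_\parallel)^2$.
\end{itemize}
Balls are taken in $E$. Conditions (M2) and (M3) can be met by \eqref{eq:G2} and \eqref{eq:G1}, respectively.

Since $N\ge5$, there is a unit vector $e\in E$ orthogonal to both $d$ and $\F^*(\hmu\hmu^\top)$. The function $D_X$ is affine along $w_c+te$. For $R+4<Mt<R_1$, the second derivative of $g$ along this line is therefore $2M$. Hence $\ell_g\ge2M$ and $\tau_k\le\frac12$.

We will see that the point~\eqref{eq:ustep} always lies in $\Omega$. The residual $\|w^{k+1}-w^k\|/\eta_k$ then equals $\|\nabla\Psi(u^k)-v(u^k)\|$.

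\smallskip\noindent\textit{Step 4: The iterates align with $d$.}
The gradient of $Z(\|u_\perp\|)$ is $u_\perp-c(u)$, where $c(u)\perp d$ and $\|c(u)\|\le R+4$. If $u_\parallel>R+1$, then $\nabla\Upsilon(u)=0$, and so
\[
u^+=(1-2\tau)u+2\tau\cdot\tfrac12\big(u_\parallel d+c(u)+v(u)\big).
\]
This point lies in $\Omega$ by (M2). Put $\Lambda_k=\prod_{i<k}(1-\tau_i)$, which tends to zero. As long as the last formula applies, we have
\[
|u^k_\parallel-\Lambda_ku^0_\parallel|\le R,\qquad\|u^k_\perp\|\le R+2+\Lambda_k^2\|u^0\|.
\]
It therefore applies until the first index $k_1$ with $\Lambda_{k_1}u^0_\parallel\le2K$. Before $k_1$, the residual is at least $u^k_\parallel-R\ge1$. By (M3) and $\tau_k\le\frac12$,
\[
K-R\le u^{k_1}_\parallel\le2K+R,\qquad\|u^{k_1}_\perp\|\le R+3.
\]
By the choice of $K$, we can write $u^{k_1}=v_X+t_{k_1}d'$, where $t_{k_1}>0$ and $d'$ is a unit vector within $c_0$ of $d$.

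\smallskip\noindent\textit{Step 5: The iterates reach the entrance.}
Put $t_{k+1}=(1-\tau_k)t_k$ for $k\ge k_1$. As long as $\nabla\Upsilon$ vanishes at the iterates, they satisfy $u^+=(1-\tau)u+\tau v(u)$ and stay in the convex set
\[
\{\|u\|\le R_1,\ \|u_\perp\|\le R+3\}\subset\Omega .
\]
By (M1), they also satisfy $\|u^k-v_X-t_kd'\|\le r^2$. If $t_k>\varrho$, then $u^k$ is outside the support of $\Upsilon$ by~\eqref{eq:miss}. If $t_k\le\varrho$, then~\eqref{eq:flat} gives
\begin{equation}\label{eq:entry}
\|\pi(u^k)+\alpha(v_X)t_ke_1\|\le2\vartheta t_k+2r^2.
\end{equation}
Let $k_2\ge k_1$ be the first index with $t_k\le\varrho$ and $\pi_1(u^k)\ge-r$. By Proposition~\ref{prop:valley}(a), $\nabla\Upsilon(u^k)=0$ for $k_1\le k<k_2$. Since $t_k\to0$, \eqref{eq:entry} shows that $k_2$ is finite.

For $k_1\le k<k_2$, either $t_k>\varrho$ or $\|\pi(u^k)\|>r$. In both cases $\|u^k-v_X\|\ge r/2$, so the residual is at least $r/4$.

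On $B(v_X,3\varrho)$, define
\[
z=\pi(u)/r,\qquad y=(p(u)-v(u))/r.
\]
At $k=k_2$, \eqref{eq:entry} gives $(\alpha_0-2\vartheta)t_k\le r+2r^2$, so $t_k\le2r/\alpha_0$. Hence $z$ is within $4\vartheta/\alpha_0+2r\le1$ of the ray $\{-te_1:t\ge0\}$. As $z_1\ge-1$, we get $z\in\mathcal Q$. Since $p$ is $2$-Lipschitz on the ball, we also get $\|y\|\le4/\alpha_0+3r\le A$.

\smallskip\noindent\textit{Step 6: The iterates stay in the valley.}
We show by induction that, for all $k\ge k_2$,
\begin{equation}\label{eq:inv}
u\in B(v_X,3\varrho),\qquad z\in\T,\qquad\|y\|\le A\omega(z).
\end{equation}
Step 5 gives the base case. Assume~\eqref{eq:inv}, and write $Q=Q(v_X)$ and $\omega=\omega(z)$. Then $\|u-v_X\|\le r\|z\|+r\|y\|+r^2\le\varrho$. The term $Z$ vanishes near $u$, so~\eqref{eq:normal} yields
\[
\nabla\Psi(u)-v(u)=r\xi,\qquad\xi=y+\mathrm D\pi(u)^\top\nabla\phi(z).
\]
We have $\|y\|+\|\nabla\phi(z)\|\le(A+2)\omega$, and hence $\|\xi\|\le2(A+2)\omega$. The step has length at most $\varrho$, so $u^+\in B(v_X,2\varrho)\subset\Omega$.

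The rank deficiency of the data is used at this point. Both $p(u)$ and $v(u)$ lie in $\V\cap B(v_X,3\varrho)$, where $\pi$ vanishes. Thus~\eqref{eq:flat} gives $\|Qy\|\le\vartheta\|y\|$. Since $\vartheta(A+2)=\kappa/5$, it follows that
\begin{equation}\label{eq:split}
\|Q\xi-\nabla\phi(z)\|\le\tfrac{\kappa\omega}5,\qquad\|(I-Q^\top Q)\xi-y\|\le\tfrac{\kappa\omega}5.
\end{equation}
Now integrate~\eqref{eq:flat} along the step. Using~\eqref{eq:split}, the $\vartheta$-Lipschitz continuity of $v$, and $\vartheta\|\xi\|\le2\kappa\omega/5$, we obtain
\[
z^+=z-\tau(\nabla\phi(z)+e),\qquad y^+=y-\tau(y+e'),
\]
with $\|e\|\le3\kappa\omega/5$ and $\|e'\|\le\kappa\omega$. Proposition~\ref{prop:valley}(c) gives $z^+\in\T$ and
\[
\|y^+\|\le(1-\tau)A\omega+\tau\kappa\omega\le(1-\tfrac\tau2)A\omega\le A\omega(z^+).
\]
This proves~\eqref{eq:inv}.

Every accumulation point of $\{z^k\}$ is the image under $\pi/r$ of an accumulation point of $\{u^k\}$. Thus Proposition~\ref{prop:valley}(d) gives (a). By~\eqref{eq:split}, the residual for $k\ge k_2$ is $r\|\xi\|\ge r\omega(z^k)/2$. For $k<k_2$, it is at least $r/4$. Since $r$ does not depend on $X$ or on the run, Proposition~\ref{prop:valley}(e) gives (b).\hfill$\square$

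\smallskip
Theorem~\ref{thm:lower} also covers LS-PGD with $\eta_{\max}\le1/\ell_g$, because its line search then accepts $t=1$.

\section{Convergence without the K\L{} Assumption}\label{sec:upper}
\subsection{An Almost Sure Error Bound}
Let $\mathcal D=\{w\in\Delta_s:H(w)<\infty\}$. In both settings of Theorem~\ref{thm:upper}, $\mathcal D$ is open in $\Delta_s$ and $\nabla H$ is locally Lipschitz on $\mathcal D$. Let $\mathsf C(w)$ be the normal cone of $\Delta_s$ at $w$, and put
\[
\res(w)=\dist(0,\nabla g(w)+\mathsf C(w)).
\]
The stationary points are the zeros of $\res$.

\begin{proposition}\label{prop:eb}
Under the hypotheses of Theorem~\ref{thm:upper}, almost surely every stationary point $w^*\in\mathcal D$ has a constant $C$ such that
\begin{equation}\label{eq:eb}
\|w-w^*\|\le C\res(w)\quad\text{for all $w\in\Delta_s$ near $w^*$.}
\end{equation}
\end{proposition}
\begin{proof}
Let $\Xi$ be a locally Lipschitz map from an open subset of $\R^i$ to $\R^i$. Call a value \emph{regular} if $\Xi$ has an invertible derivative at each of its preimages. By Rademacher's theorem and the area formula~\cite[Chapter 3]{eg}, almost every value is regular. We apply this to continuous families of maps. The exceptional pairs of parameter and value form the projection of a Borel set, so they are measurable and Fubini's theorem applies.

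\textit{Case (i).} For $u$ in the affine hull of $\Delta_s$ with $\Pi u\in\mathcal D$, define
\begin{align*}
G(u)&=P\nabla H(\Pi u)+u-\Pi u,\\
\Phi(u,X)&=P\nabla D_X(\Pi u)+G(u).
\end{align*}
Then $G$ is locally Lipschitz, and $\res(w)=\min\{\|\Phi(u,X)\|:\Pi u=w\}$.

Consider a zero of $\Phi$ with $X\in\mathcal X$. By Proposition~\ref{prop:geom}(a), we can split the entries of $X$ as $(\xi,\zeta)$, with $\xi\in\R^N$, so that $P\nabla D_X(w)$ has an invertible derivative in $\xi$. The inverse function theorem gives a smooth $\Theta$ with $\xi=\Theta(w,P\nabla D_X(w),\zeta)$ locally. Put $\Xi_\zeta(u)=\Theta(\Pi u,-G(u),\zeta)$. On a product neighborhood of the zero, $\Xi_\zeta$ is Lipschitz and
\[
\|\Xi_\zeta(u)-\xi\|\le C\|\Phi(u,X)\|.
\]
If $\xi$ is a regular value of $\Xi_\zeta$, then each zero $u^*$ of $\Phi(\cdot,X)$ in this neighborhood satisfies $\|u-u^*\|\le C\|\Phi(u,X)\|$ for $u$ near $u^*$. Countably many such neighborhoods cover the zeros of $\Phi$. Hence, for almost every $X$, this bound holds at all zeros.

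Let $w^*$ be stationary, and put $u^*=w^*-P\nabla g(w^*)$. If $w$ is near $w^*$ and $\res(w)$ is small, then the point $u=w-P\nabla g(w)+\Phi(u,X)$ that attains $\res(w)$ is near $u^*$. Thus $\|w-w^*\|\le\|u-u^*\|\le C\res(w)$. If $\res(w)$ is not small, then~\eqref{eq:eb} is immediate.

\textit{Case (ii).} Write $\hmu=\lambda e$ with $\lambda>0$ and $\|e\|=1$. Fix the centered data and a vector $e$ with distinct entries. It suffices to prove the claim for almost every $\lambda$. Put $a=\F^*(ee^\top)>0$, and let $F(w)=\tr(\hS\F(w))+H(w)$ on $\Delta_s$. The Hessian of $\|\F(w)\|_F$ is singular only along $w\notin E$, so $F$ is strongly convex. Hence the minimizer $W(\theta)$ of $F(w)+\theta a^\top w$ over $\Delta_s$ is Lipschitz in $\theta$.

We have $\nabla g(w)=\nabla F(w)+\theta(w)a$, where $\theta(w)=\lambda^2+\rho_1\lambda/\sqrt{a^\top w}$. Strong convexity gives
\begin{equation}\label{eq:sc}
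\|w-W(\theta(w))\|\le C\res(w).
\end{equation}
For $\theta>0$, let $\Theta(\theta,w)$ be the positive root $x$ of $x^2+\rho_1x/\sqrt{a^\top w}=\theta$. The function $\Xi(\theta)=\Theta(\theta,W(\theta))$ is locally Lipschitz and does not depend on $\lambda$. Since $\lambda=\Theta(\theta(w),w)$, \eqref{eq:sc} gives $|\Xi(\theta(w))-\lambda|\le C\res(w)$. If $\lambda$ is a regular value of $\Xi$, it follows that $|\theta(w)-\theta(w^*)|\le C\res(w)$ near each stationary $w^*$. Together with~\eqref{eq:sc} and $w^*=W(\theta(w^*))$, this proves~\eqref{eq:eb}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We follow the error bound argument of~\cite{lt}, using the notation~\eqref{eq:ls} for both methods. The projection inequality gives $\nabla g(w^k)^\top d^k\le-\|d^k\|^2/\eta_k$. Hence $\Gamma_k\le0$ and
\begin{equation}\label{eq:gamma}
\|d^k\|^2\le2\eta_k|\Gamma_k|,\qquad-\nabla g(w^k)^\top d^k\le2|\Gamma_k|.
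\end{equation}
The set $\{w\in\Delta_s:g(w)\le g(w^0)\}$ is a compact subset of $\mathcal D$. Thus $\nabla g$ is $\ell$-Lipschitz on a neighborhood of it in $\Delta_s$, for some $\ell$. By the descent lemma, the line search accepts every $t$ below a fixed positive constant. For PGD, the same lemma gives $g(w^{k+1})\le g(w^k)+\Gamma_k$. In both cases, there is $c>0$ with
\begin{equation}\label{eq:dec}
g(w^{k+1})\le g(w^k)-c|\Gamma_k|.
\end{equation}
Therefore $d^k\to0$. For large $k$, the optimality condition of the projection gives $\res(w^k+d^k)\le C\|d^k\|$, so all accumulation points are stationary. They form a connected set because $w^{k+1}-w^k\to0$, and they are isolated by~\eqref{eq:eb}. Hence $w^k$ converges to a stationary point $w^*$, and~\eqref{eq:eb} gives $\|w^k-w^*\|\le C\|d^k\|$ for large $k$.

The projection inequality now also yields $\nabla g(w^k)^\top(w^k+d^k-w^*)\le C\|d^k\|^2$. Combining this with~\eqref{eq:gamma},
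\begin{align*}
g(w^k)-g(w^*)&\le\nabla g(w^k)^\top(w^k-w^*)+\tfrac\ell2\|w^k-w^*\|^2\\
&\le C|\Gamma_k|.
\end{align*}
By~\eqref{eq:dec}, the gap $g(w^k)-g(w^*)$ decreases geometrically. Finally, $\|w^k-w^*\|^2\le C|\Gamma_k|\le C(g(w^k)-g(w^*))$.\hfill$\square$

\section{Conclusion}\label{sec:concl}
We have determined when random signals make the K\L{} assumption unnecessary for PGD on the MUGL model. With $n\ge m-2$ signals, every regularizer with a Lipschitz gradient gives linear convergence almost surely. With fewer signals, one such regularizer can destroy convergence and restore the worst-case exponent $2$ on most samples. The hard regularizer is artificial and depends on the signal distribution, and the lower bound concerns PGD rather than all first-order methods. We have not determined the best exponent for $C^\infty$ regularizers below the threshold.

\appendix
\subsection{The Floor of the Valley}
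We first construct a curve $\gamma$ and a width $b$. Condition (C4) is what allows a $C^{1,1}$ function to descend along $\gamma$ with slope $b$.

\begin{proposition}\label{prop:curve}
For every $\kappa\in(0,1)$, there are a smooth unit-speed curve $\gamma:\R\to\R^2$ and a smooth non-increasing function $b:\R\to(0,1]$ such that:
\begin{itemize}
\item[(C1)] $\gamma(\sigma)=(\sigma-1,0)$ and $b(\sigma)=1$ for $\sigma\le10$, and $\gamma_1(\sigma)\ge9$ for $\sigma\ge10$. The set $\gamma([0,\infty))$ is bounded. The accumulation points of $\gamma$ as $\sigma\to\infty$ form a segment $\mathcal A$ of positive length.
\item[(C2)] $|b'|\le\kappa$ and $\|\gamma''\|\le\kappa/b$. Also, $|b^{(i)}|+\|\gamma^{(i)}\|\le C_ib^{1-i}$ for all $i\ge1$.
\item[(C3)] For all $\sigma,\sigma'$,
\[\|\gamma(\sigma')-\gamma(\sigma)\|\ge\min\{|\sigma'-\sigma|/2,\ b(\sigma)/\kappa\}.\]
\item[(C4)] For $0\le\sigma\le\sigma'$,
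\[\textstyle\int_\sigma^{\sigma'}b\le C\big(\|\gamma(\sigma')-\gamma(\sigma)\|^2+b(\sigma)^2\big).\]
\item[(C5)] There are numbers $b_j\downarrow0$ with $\ln b_{j+1}/\ln b_j\to1$ such that $b=b_j$ on an interval $I_j\subset[10,\infty)$ of length $b_j^{-1+o(1)}$.
\end{itemize}
\end{proposition}
\begin{proof}
For $j\ge1$, put $R_j=2^{-j-1}$, $B_j=18j$, and $b_j=R_jB_j^{-j-2}$.

\textit{Folding a segment.} Fix $j$ and write $B=B_j$. The \emph{generator} is the lattice path from $(0,0)$ to $(B,0)$ that follows the horizontal axis, except between abscissas $6j$ and $12j$. There it repeats $3j$ times the moves: up $2j$, right $1$, down $2j$, right $1$. It has $18j+12j^2$ unit edges, a number between $B^2/27$ and $B^2$.

The \emph{rhombus} of the segment $[0,B]\times\{0\}$ is the set $\{(x,y):|y|\le\frac12\min(x,B-x)\}$. Rhombi of other segments are defined by similarity. Since $2j+\frac14\le\frac12(6j-\frac14)$, this rhombus contains the rhombi of all edges of the generator. The rhombi of two distinct unit lattice edges can meet only at a common endpoint. If there is none, they are at least $\frac12$ apart.

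Start with a horizontal segment of length $R_j$, and replace every edge by a scaled generator, $j$ times in succession. Level $i$ is a self-avoiding lattice path of mesh $R_jB^{-i}$, and the descendants of each edge stay in its rhombus. We call level $j$ the \emph{fold}. Its length lies between $R_j(B/27)^j$ and $R_jB^j$.

Take two points of the fold at distance $c$, joined by a subpath of length $l$. Let $i$ be the last level at which their ancestor edges are equal or consecutive. If $i=j$, then $l\le\sqrt2c$. Otherwise, $c\ge\frac12R_jB^{-i-1}$ and $l\le2B^{2(j-i)}R_jB^{-j}$, so $b_jl\le8c^2$. In both cases,
\begin{equation}\label{eq:fold}
b_jl\le8c^2+b_j^2.
\end{equation}

\textit{The polygon.} Stage $j$ consists of a \emph{run} along $[0,1]\times\{2^{-j}\}$, followed by a vertical \emph{drop} of length $R_j$. The run goes rightward for odd $j$ and leftward for even $j$. Its middle part of length $R_j$ is replaced by the $j$-th fold. We extend the first run backward to an infinite ray, and start the parameter at $(-1,\frac12)$. Set $b=b_j$ on run $j$ and on the adjacent thirds of the neighboring drops. On the middle third of each drop, interpolate with a rescaled copy of $\chi$.

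Each stage has four pieces: a straight part, the fold, a straight part, and the drop. For two points of one piece, (C4) is immediate or follows from~\eqref{eq:fold}. For points $x,x'$ of consecutive pieces with common endpoint $o$, we have $\|x-o\|^2+\|x'-o\|^2\le\|x-x'\|^2$, so (C4) follows by addition. A piece of stage $j$ is at least $R_j/4$ away from every later non-consecutive piece. The integral of $b$ over stage $j$, restricted to $\sigma\ge0$, is at most $b_j(3+R_jB_j^j)=O(R_j^2)$. The sum of these integrals from stage $j$ onward is also $O(R_j^2)$. Thus the polygon satisfies (C4).

\textit{Rounding.} Fix a smooth convex arc that rounds a right angle. At each corner of run $j$, including those at its ends, replace the part within distance $b_j/2$ by a scaled copy of this arc. This shortens the curve, by a factor of at most $2$, and moves each point by at most the local value of $b$. Hence (C4) persists. The bounds with $C_i$ in (C2) follow by scaling, since $b_j\le R_j$. Both $\ln(1/b_j)$ and the logarithm of the length of the $j$-th fold equal $(1+o(1))j\ln j$. This gives the lengths in (C5).

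Every side of the polygon in stage $j$ has length at least $R_jB_j^{-j}\ge324b_j$. It is also at least this far from every later non-adjacent side. Suppose that $\sigma<\sigma'$, that $\sigma$ is in stage $j$, and that $\|\gamma(\sigma')-\gamma(\sigma)\|<b(\sigma)$. The corresponding points of the polygon are within $3b_j$ of each other. They therefore lie on equal or adjacent sides and are joined by a subpath of length less than $5b_j$. So the arc between them meets at most one rounded corner, and its tangents lie in one quadrant. Its chord is then at least $(\sigma'-\sigma)/\sqrt2$. As $b$ is non-increasing, this proves (C3) with $\kappa=1$.

Finally, replace $\gamma$ by $S\gamma(\cdot/S)$ and $b$ by $b(\cdot/S)/b_1$, and translate so that $\gamma(0)=(-1,0)$. For large $S$, all of (C1)--(C5) hold, with each $b_j$ replaced by $b_j/b_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:valley}}
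Take $\gamma$ and $b$ from Proposition~\ref{prop:curve}, and regard $\gamma$ as a curve in $\R^q$. Below, $O(\cdot)$ hides absolute constants, and $\kappa$ is a sufficiently small absolute constant.

\textit{Coordinates.} Fix $\sigma_0$, and put $b_0=b(\sigma_0)$ and $t_0=\gamma'(\sigma_0)$. Let $\|z-\gamma(\sigma_0)\|<10b_0$. By (C3), every $\sigma$ with $\|z-\gamma(\sigma)\|\le10b_0$ satisfies $|\sigma-\sigma_0|<40b_0$. On this interval, (C2) shows that $\frac12\|z-\gamma(\sigma)\|^2$ has second derivative $1+O(\kappa)$. Hence $z$ has a unique nearest point $\gamma(\sigma(z))$, which depends smoothly on $z$. With $\nu(z)=z-\gamma(\sigma(z))$, implicit differentiation gives
\begin{equation}\label{eq:coord}
\begin{split}
\nabla\sigma&=\frac{\gamma'(\sigma)}{1-\nu^\top\gamma''(\sigma)}=t_0+O(\kappa),\\
\mathrm D\nu&=I-t_0t_0^\top+O(\kappa).
\end{split}
\end{equation}
By (C2), the derivatives of $\sigma$ and $\nu$ of order $i\ge1$ are at most $C_ib_0^{1-i}$. Let $\mathcal W$ be the union of these open balls over all $\sigma_0$, and put
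\[
\T=\{z\in\mathcal W:\sigma(z)\ge0,\ \|\nu(z)\|\le b(\sigma(z))\}.
\]
By (C1), $\T$ is bounded and $\T\cap\{z_1\le1\}=\mathcal Q$.

For the $C^{1,1}$ version, let $\lambda\equiv1$. For the $C^\infty$ version, let $\lambda(\sigma)=\exp(-\kappa\int_0^\sigma\chi(t-10)\,dt)$. On $\mathcal W$, define $\omega=\lambda(\sigma)b(\sigma)$ and
\[
\phi_0=\frac12-\int_0^{\sigma}\lambda b+\frac{\lambda(\sigma)}2\|\nu\|^2.
\]
Since $\nabla\frac12\|\nu\|^2=\nu$ and $|\lambda'|\le\kappa\lambda$, we have
\begin{equation}\label{eq:grad}
\nabla\phi_0=\lambda\big(\nu-b\gamma'(\sigma)+O(\kappa b)\big)\quad\text{on }\T.
\end{equation}
We next find a function $\phi_1$ on $\R^q$ that has the same values and gradients as $\phi_0$ on $\T$.

\textit{Extension in the $C^{1,1}$ case.} By Whitney's extension theorem~\cite[Chapter VI]{stein}, such a $\phi_1\in C^{1,1}(\R^q)$ exists provided that, for all $z,z'\in\T$,
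\begin{align*}
\|\nabla\phi_0(z')-\nabla\phi_0(z)\|&\le C\|z'-z\|,\\
|\phi_0(z')-\phi_0(z)-\nabla\phi_0(z)^\top(z'-z)|&\le C\|z'-z\|^2.
\end{align*}
(These bounds also extend the data to the closure of $\T$.) Let $\sigma_0=\min\{\sigma(z),\sigma(z')\}$. If $\|z-z'\|\le8b_0$, then both points lie in the ball of radius $10b_0$ about $\gamma(\sigma_0)$. There the Hessian of $\phi_0$ is bounded independently of $\sigma_0$, and both bounds follow. If $\|z-z'\|>8b_0$, then both gradients have norm at most $2b_0$, and (C4) gives $|\phi_0(z')-\phi_0(z)|\le C\|z'-z\|^2$. Again both bounds follow.

\textit{Extension in the $C^\infty$ case.} Put $c_\infty=\frac12-\int_0^\infty\lambda b$. Define
\[
\phi_1=c_\infty+\chi\big(3-\|\nu\|^2/b(\sigma)^2\big)(\phi_0-c_\infty)
\]
on $\mathcal W$, and $\phi_1=c_\infty$ elsewhere. This function is smooth off $\mathcal A$, and $\mathcal A$ is disjoint from $\mathcal W$ by (C3). For $\sigma\ge0$, the derivatives of $\phi_1-c_\infty$ of order $i\ge0$ are at most $C_ie^{-\kappa\sigma}b^{-i}$. By (C5), $1/b$ grows at most polynomially in $\sigma$. So all these derivatives tend to zero at $\mathcal A$, and $\phi_1$ is smooth on $\R^q$.

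\textit{Proof of (a) and (b).} Let $\chi_1$ be smooth, compactly supported, and equal to $1$ near the closure of $\T$. Define $\phi=\frac12\|z\|^2+\psi$, where
\[
\psi(z)=\chi_1(z)\,\chi\Big(\frac{z_1+1}\kappa\Big)\Big(\phi_1(z)-\tfrac12\|z\|^2\Big).
\]
Then (a) holds. On $\mathcal Q$, we have $\omega=1$, and the last factor has the same value and gradient as $-\frac12(z_1+1)^2$. The cutoffs thus change the gradient on $\T$ only where $0\le z_1+1\le\kappa$, and only by $O(\kappa)$. Hence~\eqref{eq:grad} holds for $\phi$ as well. Since $\nu\perp\gamma'(\sigma)$ and $\|\nu\|\le b$ on $\T$, (b) follows.

\textit{Proof of (c).} Take $\sigma_0=\sigma(z)$. By~\eqref{eq:grad},
\[
z^+-z=-\tau\lambda\big(\nu-bt_0+O(\kappa b)\big).
\]
This step has length at most $2b$, so~\eqref{eq:coord} holds along it. Integrating gives
\begin{equation}\label{eq:progress}
\begin{split}
\sigma^+-\sigma&=\tau\omega\,(1+O(\kappa)),\\
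\nu^+&=(1-\tau\lambda)\nu+O(\kappa\tau\lambda b).
\end{split}
\end{equation}
By (C2), $b(\sigma^+)\ge(1-2\kappa\tau\lambda)b$. For small $\kappa$, it follows that $\|\nu^+\|\le b(\sigma^+)$, and so $z^+\in\T$. Also $\lambda(\sigma^+)\ge(1-2\kappa\tau)\lambda$. Therefore $\omega(z^+)\ge(1-4\kappa\tau)\omega(z)\ge(1-\tau/2)\omega(z)$.

\textit{Proof of (d).} By~\eqref{eq:progress}, the parameters $\sigma(z^k)$ increase. If they were bounded, then $\omega(z^k)$ would be bounded away from zero, and $\sum_k\tau_k$ would be finite. So they tend to infinity. Their increments and $\|\nu(z^k)\|$ tend to zero, because $b$ does. Hence every point of $\mathcal A$ is an accumulation point of $\{z^k\}$.

\textit{Proof of (e).} Here $\omega=b$. Let $j$ be the largest index with $b_j>\epsilon$, so that $b_j=\epsilon^{1+o(1)}$ by (C5). The sequence starts at $\sigma\le2$ and must pass all of $I_j$ before $\omega\le\epsilon$. By~\eqref{eq:progress}, each increment of $\sigma$ is at most $2$, and each increment from a point of $I_j$ is at most $2b_j$. The number of steps is therefore at least
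\[
\frac{|I_j|-2}{2b_j}=\epsilon^{-2+o(1)}.\tag*{$\square$}
\]

\end{document}
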